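# Hiding a Mixture Behind a Multinomial Logit

Claude

*Autonomous unpublished manuscript*

## Abstract

A population whose choices fit a single Multinomial Logit (MNL) is usually treated as homogeneous. However, the differences between users can cancel in the aggregate, and on slates of size 2 two types of users are known to suffice for this. We ask how many types are needed when larger slates are observed. On a universe of $n$ items the answer is exactly $n$, and slates of size at most 3 already force $\Omega(n)$ types. The latter bound has a tight quantitative form, which shows that heterogeneity $\epsilon$ among $k$ types can be detected from $\tilde O(k/\epsilon^2)$ choices on pairs and triples, for all large $n$. Up to logarithmic factors this is optimal even for adaptive algorithms with arbitrary slates. Finally, we show that a mixture of two or three MNLs can be imitated by a different mixture only if the latter has $\Omega(n)$ types. No result needs bounded or separated weights.

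## 1. Introduction

This paper is about how much heterogeneity can be concealed by aggregate choice data. An MNL gives each item a positive weight and chooses from a slate in proportion to weight. It is characterized by *independence of irrelevant alternatives* (IIA): the odds between two items do not depend on the rest of the slate (Luce, 1959). A mixture of MNLs describes a population with several types of users, and the usual reason to adopt one is that the data violate IIA. We study the converse inference. If the data satisfy IIA, must the users be alike?

**A deceptive example.** A town has three cafés, and each is the favorite of a third of the residents. Every resident gives weight 100 to their favorite and weight 1 to the other two. Whichever cafés are open, by symmetry they receive equal shares. An analyst with unlimited data on every slate will find a perfect fit to an MNL in which everybody is indifferent, although nobody is.

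**Imitation.** We say that one mixture *imitates* another if they are different but have the same choice probabilities. The example uses one type per item, whereas the mixtures used in practice have far fewer types than items. Could ten types hide in a catalog of a thousand items?

Chierichetti et al. (2018, Theorem 2) show that they can if only pairs are observed: two types imitate the uniform MNL on all 2-slates, for every $n$. They also show that slates of size at most 3 distinguish a uniform mixture of two MNLs from every other such mixture. Their theorem does not say how large a competing mixture must be before uniqueness fails. This is the quantity we study.

**Our results.** Let $H$ be the variance across users of the probability of preferring one item to another, averaged over pairs. Let $V$ be the root mean square violation of IIA on triples. (Section 3 has the definitions.) We show the following.

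- *Threshold:* The smallest mixture imitating any given MNL has exactly $n$ types. Imitating it only on slates of size at most 3 still takes $\Omega(n)$ types.
- *Stability:* Every mixture of $k$ MNLs satisfies $H=O(\sqrt k\,V+k/n)$, and both terms are necessary.
- *Testing:* For $n\ge Ck/\epsilon$, distinguishing an MNL from a mixture of $k$ MNLs with $H\ge\epsilon$ takes $\tilde\Theta(k/\epsilon^2)$ sampled choices.
- *Mixtures:* The smallest mixture imitating any given mixture of two or three MNLs has $\Theta(n)$ types. This extends to any fixed number of MNLs, provided no four are proportional on more than half of the items.

The exact threshold has a short proof. The bound for triples is harder, since a single type can contribute a full-rank matrix to the triple probabilities, and since weights may lie on very different scales. The bound for mixtures rests on counting translates of an algebraic variety.

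**Roadmap.** Section 2 covers related work and Section 3 fixes notation. Section 4 proves the exact threshold. Section 5 gives the results on triples and testing, using two inequalities proved in Section 6. Section 7 treats imitations of mixtures.

## 2. Related Work

After the uniqueness theorem of Chierichetti et al. (2018), Tang (2020) and Zhang et al. (2022) proved identifiability of non-uniform mixtures of two MNLs outside a set of measure zero. These results compare two types with two types. Section 7 allows linearly many competing types and has no exceptional set, although it uses large slates and is informative only for large $n$. Zhao et al. (2016) study the richer setting in which rankings are observed. Uniqueness against larger mixtures appears, for grouped samples, in Vandermeulen & Scott (2019).

It is classical that heterogeneity can be compatible with IIA. Dirichlet-distributed weights have this property (Goodhardt et al., 1984), and our Observation 1 is one step of the associated Pólya urn (Blackwell & MacQueen, 1973). Our contribution is the lower bounds. Nguyen & Gupta (2026) meet the same threshold in a different problem: mixtures of fewer than $n$ Dirichlet laws on $n$ categories are identifiable from their density.

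Two special cases of the bound for triples are known in combinatorics. A distribution over permutations that chooses uniformly from small slates is a restricted min-wise independent family (Broder et al., 2000), and Itoh et al. (2003) show that triples force its support to have size $\Omega(n)$. Also, giving weight 2 to a random block of a 2-design and weight 1 to the other items imitates the uniform MNL on triples; here the bound is Fisher's inequality (Fisher, 1940). We allow arbitrary real weights and any target MNL. We borrow the comparison of trace and Frobenius norm from Welch (1974), and its combination with low-rank approximation from Alon & Pudlák (2003).

Standard tests for IIA and for mixing are due to Hausman & McFadden (1984) and McFadden & Train (2000). Seshadri & Ugander (2019) show that testing IIA on all slates against unrestricted alternatives needs exponentially many passive samples. Even learning a single MNL on all slates takes $\Omega(n\log n)$ samples (Chierichetti et al., 2026). Our tester is promised at most $k$ types, and its cost does not depend on $n$.

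## 3. Preliminaries

The universe is $[n]$, with $n\ge3$, and a *slate* is a non-empty subset of it. For a weight function $w:[n]\to\mathbb R^+$, write $w_i=w(i)$ and $w(S)=\sum_{i\in S}w_i$. A *type* is a weight function up to scaling. A *mixture* $\mathcal A$ is a finitely supported distribution over types, and it is a *$k$-MNL* if it has at most $k$ types. It chooses $i\in S$ with probability
$$D_S(i)=\mathbb E_{w\sim\mathcal A}\,[w_i/w(S)].$$
A mixture $\mathcal B\ne\mathcal A$ *imitates* $\mathcal A$ if the two have the same $D_S$ for all $S$. It does so *on triples* if this holds for $|S|\le3$.

For distinct items $i,j,\ell$, let
$$h_{ij}=\operatorname{Var}\Big(\frac{w_j}{w_i+w_j}\Big),\qquad
\Gamma_{ij|\ell}=D_{\{i,j\}}(j)\,D_{\{i,j,\ell\}}(i)-D_{\{i,j\}}(i)\,D_{\{i,j,\ell\}}(j).$$
On the slate $\{i,j\}$, two choices by one user are more likely to agree than choices by two independent users, by exactly $2h_{ij}$. The quantity $\Gamma_{ij|\ell}$ vanishes iff adding $\ell$ leaves the odds between $i$ and $j$ unchanged. Its sign gives the predicate used by Chierichetti et al. (2018, Section 6.1).

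The *heterogeneity* $H$ is the average of $h_{ij}$ over pairs, so $H=0$ iff there is only one type. The *violation* $V\ge0$ is defined by letting $V^2$ be the average of $\Gamma_{ij|\ell}^2$ over ordered triples.

A *sample* on $S$ is an independent draw from $D_S$. A *$(k,\epsilon)$-tester* takes samples on slates of its choice. It must accept every MNL, and reject every $k$-MNL with $H\ge\epsilon$, each with probability at least $2/3$.

The letter $C$, with or without a subscript, denotes an absolute constant. We write $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms.

## 4. Warmup

We first settle the case in which all slates are observed.

**Observation 1.** *Every MNL is imitated by a mixture with $n$ types.*

*Proof.* Let the weights $p$ sum to 1. Draw an item $r$ with probability $p_r$ and add 1 to its weight. This gives $n$ distinct types. For $i\in S$, separating the cases $r\notin S$ and $r\in S$ gives
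$$D_S(i)=(1-p(S))\frac{p_i}{p(S)}+\frac{p(S)p_i+p_i}{p(S)+1}=\frac{p_i}{p(S)}.\qquad\square$$

**Theorem 2.** *If $\mathcal B$ imitates an MNL, then its weight functions span $\mathbb R^n$. In particular, $\mathcal B$ has at least $n$ types.*

*Proof.* Let $p$ be the MNL and let $w\sim\mathcal B$. We claim that if $i\notin S$ and $w_i=\sum_{j\in S}c_jw_j$ for all types, then $w_i/w(S)$ is constant.

Divide the relation by $w(S\cup\{i\})$ and take expectations. This gives $p_i=\sum_jc_jp_j$. Dividing instead by $w(S)$ then gives $\mathbb E[w_i/w(S)]=p_i/p(S)$. Hence $Y=w(S\cup\{i\})/w(S)$ satisfies
$$\mathbb E[Y]=\frac{p(S\cup\{i\})}{p(S)},\qquad \mathbb E[1/Y]=1-D_{S\cup\{i\}}(i)=\frac{p(S)}{p(S\cup\{i\})}.$$
By strict convexity of $1/y$, the variable $Y$ is constant, which proves the claim.

Suppose the random variables $w_1,\dots,w_n$ are linearly dependent, and let $U$ index a minimal dependent set. Then $|U|\ge2$, and the claim makes $w_i/w(U)$ constant for every $i\in U$. So $w_i/w_j$ is constant for some $i\ne j$. For any third item $\ell$, the claim with $S=\{j,\ell\}$ shows that $w_i/(w_j+w_\ell)$ is constant, and hence so is $w_\ell/w_j$. Thus $\mathcal B$ has one type, which must be $p$. This contradicts the definition of imitation. □

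The set $U$ can be large, so this proof does not apply to triples.

## 5. Detecting Heterogeneity

We now show that pairs and triples are nearly as informative as arbitrary slates. We begin with the limits on what can be achieved.

### 5.1. Lower Bounds

**Theorem 3.** *Let $k\ge2$, $n\ge10$ and $0<\epsilon\le1/64$. Every $(k,\epsilon)$-tester needs $\Omega(k/\epsilon^2)$ samples, even if it is adaptive and uses slates of any size. Moreover, some $k$-MNL has $H\ge\epsilon$ and $V=O(\epsilon/\sqrt k)$.*

*Proof.* Let $\kappa=\lfloor k/2\rfloor$ and $\gamma=4\sqrt\epsilon\le1/2$. Draw $z^1,\dots,z^\kappa$ independently and uniformly from $\{\pm1\}^n$. Let $\mathcal A_z$ be the uniform mixture of the weight functions $1\pm\gamma z^t$.

Its heterogeneity is $\gamma^2/4$ times the average of the indicators $[z^t_i\ne z^t_j]$ over $t$ and $i<j$. These are pairwise independent fair bits. By Chebyshev's inequality, $H\ge\gamma^2/16=\epsilon$ with probability at least $1-4/\binom n2\ge9/10$.

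Fix a slate $S$ and let $\bar z^t$ be the mean of $z^t$ on $S$. Then $D_S(i)=(1+\delta_i)/|S|$, where
$$\delta_i=\frac1\kappa\sum_{t=1}^\kappa\frac{\gamma^2\bar z^t(\bar z^t-z^t_i)}{1-\gamma^2(\bar z^t)^2}.$$
The summands are independent, at least $-1/12$, and at most $3\gamma^2$ in absolute value. Each sums to zero over $i\in S$, so by symmetry each has mean zero. Thus $\mathbb E_z\delta_i^2\le9\gamma^4/\kappa$. Since $-\log(1+\delta)\le-\delta+\delta^2$ for $\delta\ge-1/2$,
$$\mathbb E_z\,\mathrm{KL}(\mathrm{Unif}(S)\,\|\,D_S)\le9\gamma^4/\kappa.$$

Let $P_0$ and $P_z$ be the laws of the transcript of an $N$-sample tester under the uniform MNL and under $\mathcal A_z$. The slates queried under $P_0$ do not depend on $z$, so the chain rule gives $\mathbb E_z\mathrm{KL}(P_0\|P_z)\le9N\gamma^4/\kappa$. Whenever $H\ge\epsilon$, correctness and Pinsker's inequality give $\mathrm{KL}(P_0\|P_z)\ge2/9$. Hence $N\ge\kappa/(45\gamma^4)$.

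Finally, $\Gamma_{ij|\ell}$ vanishes for the uniform MNL and is 1-Lipschitz in each of its four probabilities. So $\mathbb E_zV^2=O(\gamma^4/\kappa)$, and Markov's inequality gives the last assertion. □

The next example shows that triples can miss heterogeneity of order $k/n$ altogether.

**Observation 4.** *Let $k\ge4$ be a power of 2, and let $k-1$ divide $n$. There are $k$-MNLs with $H\ge\frac{k-2}{72(n-1)}$ that are arbitrarily close to an MNL on all slates of size at most 3.*

*Proof.* Index the types by $z\in\mathbb F_2^{\log_2k}$ and mix them uniformly. Split the items into blocks of size $k-1$, and label the items of each block by the nonzero vectors $y$. Type $z$ gives item $y$ of block $t$ the weight $2\lambda^t$ if $\langle y,z\rangle=1$, and $\lambda^t$ otherwise.

The weights of any two or three items of one block are exchangeable. As $\lambda\to\infty$, the probabilities on such slates, and on those that meet several blocks, therefore approach those of the MNL with weight $\lambda^t$ on block $t$. Every pair within a block has $h_{ij}=1/72$. □

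### 5.2. Matching Bounds From Pairs and Triples

Our tool compares many items with a common *anchor*. It is proved in Section 6.

**Theorem 5.** *Consider a $k$-MNL, an item $i$, and a set $J\subseteq[n]\setminus\{i\}$ such that $q_j:=D_{\{i,j\}}(j)\le1/2$ for all $j\in J$. Write $h_j=h_{ij}$. For distinct $j,\ell\in J$,*
$$h_jq_\ell\le C_0\Big(\sqrt{h_jh_\ell}+|\Gamma_{ij|\ell}|+|\Gamma_{i\ell|j}|\Big).\tag{1}$$
*For all non-negative $(\alpha_j)_{j\in J}$,*
$$\Big(\sum_j\alpha_jh_j\Big)^2\le C_0k\Big(\sum_j\alpha_j^2h_j^2+\sum_{j\ne\ell}\alpha_j\alpha_\ell\,\Gamma_{ij|\ell}^2\Big).\tag{2}$$

Inequality (1) says that hidden heterogeneity in one item spreads to all the others. Inequality (2) says that few types cannot hide it in many items.

**Theorem 6.** *If a $k$-MNL imitates an MNL on triples, then $k\ge(n-1)/C_0$.*

*Proof.* Let $i$ be a heaviest item of the MNL, and let $J=[n]\setminus\{i\}$. All the $\Gamma$'s vanish. The mixture has more than one type, so some $h_j$ is positive. By (1), all of them are. Taking $\alpha_j=1/h_j$ in (2) gives $(n-1)^2\le C_0k(n-1)$. □

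**Theorem 7.** *Every $k$-MNL satisfies $H\le C_1(\sqrt k\,V+k/n)$.*

*Proof.* For each $i$, let $J_i=\{j\ne i:D_{\{i,j\}}(j)\le1/2\}$. Put $\tau_i=\sum_{j\in J_i}h_{ij}$ and $\sigma_i=\sum_{j,\ell}\Gamma_{ij|\ell}^2$. Inequality (2) with $\alpha\equiv1$ gives $\tau_i^2\le C_0k(\tau_i+\sigma_i)$, and so $\tau_i\le C_0k+\sqrt{C_0k\sigma_i}$. Every pair is counted in some $\tau_i$. By Cauchy–Schwarz,
$$\binom n2H\le\sum_i\tau_i\le C_0kn+\sqrt{C_0kn\textstyle\sum_i\sigma_i}\le C_0kn+\sqrt{C_0k}\;n(n-1)V.\qquad\square$$

By Theorem 3 and Observation 4, neither term can be improved by more than a constant factor.

The violation may be spread over many triples or concentrated on a few. Our tester handles both cases with Levin's work-investment strategy (see Goldreich, 2017).

**Theorem 8.** *If $n\ge2C_1k/\epsilon$, there is a non-adaptive $(k,\epsilon)$-tester that takes $O\big(\frac k{\epsilon^2}\log^3\frac k\epsilon\big)$ samples, all on 2- and 3-slates.*

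*Proof.* We may assume $\epsilon\le1/4$ and $C_1\ge1$. Let $\rho=\epsilon/(2C_1\sqrt k)$ and $L=\lceil\log_2(2/\rho)\rceil$. For each $t\in[L]$, draw $\lceil16L/(4^t\rho^2)\rceil$ random ordered triples, and estimate each of their $\Gamma$'s to within $2^{-t-1}$. Reject iff some estimate at some level $t$ exceeds $2^{-t-1}$ in absolute value.

By Hoeffding's inequality, $O(4^tL)$ samples per triple make all the estimates accurate with probability $9/10$. The total is $O(L^3/\rho^2)$. When the estimates are accurate, an MNL is accepted.

If $H\ge\epsilon$, then $V\ge\rho$ by Theorem 7. Triples with $|\Gamma|\le2^{-L}$ contribute at most $\rho^2/4$ to $V^2$. So for some $t\in[L]$, a fraction at least $3\cdot4^t\rho^2/(16L)$ of the triples has $2^{-t}<|\Gamma|\le2^{1-t}$. Level $t$ draws one of them with probability at least $1-e^{-3}$, and an accurate estimate then causes rejection. □

## 6. Triples With a Common Anchor

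In this section we prove Theorem 5. We build a matrix whose diagonal measures heterogeneity and whose other entries measure violations of IIA. We then show that it is close in nuclear norm to a matrix of rank $O(k)$. Such a matrix cannot have both a large trace and a small Frobenius norm.

### 6.1. The Residual Matrix

For $j\in J$, let $s_j=w_j/(w_i+w_j)$. This random variable has mean $q_j$ and variance $h_j$. For $s,t\in[0,1)$, define
$$\Psi(s,t)=\frac{(1-s)(1-t)}{1-st}=\sum_{a\ge0}\varphi_a(s)\varphi_a(t),\qquad\varphi_a(s)=(1-s)s^a.$$
For $j\ne\ell$ we have $\Psi(s_j,s_\ell)=w_i/(w_i+w_j+w_\ell)$. For all $j,\ell\in J$, including $j=\ell$, let
$$R_{j\ell}=\mathbb E\,\Psi(s_j,s_\ell)-\Psi(q_j,q_\ell).$$

**Lemma 9.** *We have $\frac49h_j\le R_{jj}\le2h_j$. For $j\ne\ell$, we have $|R_{j\ell}|\le|\Gamma_{ij|\ell}|+|\Gamma_{i\ell|j}|$.*

*Proof.* Note that $\Psi(s,s)=\frac2{1+s}-1$ and
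$$\frac1{1+s}=\frac1{1+q}-\frac{s-q}{(1+q)^2}+\frac{(s-q)^2}{(1+q)^2(1+s)}.$$
Thus $R_{jj}=\mathbb E\,\frac{2(s_j-q_j)^2}{(1+q_j)^2(1+s_j)}$, and the denominator lies in $[1,9/2]$.

For $j\ne\ell$, the three probabilities on $\{i,j,\ell\}$ sum to 1, and so
$$(1-q_\ell)\Gamma_{ij|\ell}+(1-q_j)\Gamma_{i\ell|j}=(1-q_jq_\ell)D_{\{i,j,\ell\}}(i)-(1-q_j)(1-q_\ell)=(1-q_jq_\ell)R_{j\ell}.$$
Both $1-q_j$ and $1-q_\ell$ are at most $1-q_jq_\ell$. □

Now write $R=G+X+X^\top$, where
$$G_{j\ell}=\sum_{a\ge0}\mathbb E\big[(\varphi_a(s_j)-\varphi_a(q_j))(\varphi_a(s_\ell)-\varphi_a(q_\ell))\big],\tag{3}$$
$$X_{j\ell}=\mathbb E\,\Psi(s_j,q_\ell)-\Psi(q_j,q_\ell)=\sum_{a\ge0}\big(\mathbb E\varphi_a(s_j)-\varphi_a(q_j)\big)\varphi_a(q_\ell).\tag{4}$$
As a matrix, each term of (3) is positive semidefinite of rank at most $k$. Each term of (4) has rank at most 1.

### 6.2. Controlling the Two Series

**Lemma 10.** *There are finite constants $\eta_0,\eta_1,\dots$ tending to 0 such that, for all $s\in[0,1)$ and $q\in[0,1/2]$,*
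$$\sum_{a\ge d}(\varphi_a(s)-\varphi_a(q))^2\le\eta_d\,(s-q)^2.$$

*Proof.* On $[0,3/4]$ we have $|\varphi_a'|\le(a+1)(3/4)^{a-1}$. This sequence is square-summable, which handles $s\le3/4$. If $s>3/4$, then $(s-q)^2\ge1/16$. Since $\varphi_a\ge0$ and
$$\sum_{a\ge d}\varphi_a(t)^2\le t^{2d}(1-t)\le\frac1{2d+1}$$
for $t\in[0,1)$, the left side is at most $2/(2d+1)\le32(s-q)^2/(2d+1)$. □

The entries of $X$ all have the same sign, so $X$ and $X^\top$ cannot cancel. This gives the next bound.

**Lemma 11.** *For all $j,\ell\in J$, we have $h_jq_\ell\le4\big(\eta_0\sqrt{h_jh_\ell}+|R_{j\ell}|\big)$.*

*Proof.* For $t\le1/2$,
$$\partial_s^2\Psi(s,t)=-\frac{2t(1-t)^2}{(1-st)^3}\le-\frac t2.$$
Taylor's theorem gives $X_{j\ell}\le-h_jq_\ell/4\le0$ for all $j,\ell$. Therefore
$$h_jq_\ell/4\le-X_{j\ell}-X_{\ell j}=G_{j\ell}-R_{j\ell}.$$
By Cauchy–Schwarz and Lemma 10, $G_{j\ell}\le\eta_0\sqrt{h_jh_\ell}$. □

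### 6.3. Proof of Theorem 5

Inequality (1) follows from Lemmas 9 and 11.

For (2), let $\Delta=\operatorname{diag}(\sqrt{\alpha_j})$, $M=\Delta R\Delta$ and $\tau=\sum_j\alpha_jh_j$. By Lemma 9,
$$\operatorname{tr}M\ge\tfrac49\tau,\qquad\|M\|_F^2\le4\Big(\sum_j\alpha_j^2h_j^2+\sum_{j\ne\ell}\alpha_j\alpha_\ell\Gamma_{ij|\ell}^2\Big).$$
It thus suffices to show that $\tau\le C\sqrt k\,\|M\|_F$.

Regard $h$ and $q$ as vectors indexed by $J$. Multiplying Lemma 11 by $\sqrt{\alpha_j\alpha_\ell}$ and taking Frobenius norms gives
$$\|\Delta h\|_2\,\|\Delta q\|_2\le4(\eta_0\tau+\|M\|_F).\tag{5}$$

For $d\ge1$, write $M=M'+M''$, where $M'$ collects the terms with $a<d$ from $G$, $X$ and $X^\top$. Then $\operatorname{rank}M'\le kd+2d\le3kd$.

The part of $M''$ coming from $G$ is positive semidefinite, and by Lemma 10 its trace is at most $\eta_d\tau$. For the other part, Taylor's theorem and the bound $|\varphi_a''|\le a(a+1)$ give
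$$|\mathbb E\varphi_a(s_j)-\varphi_a(q_j)|\le(a+1)^2h_j.$$
Also $\varphi_a(q_\ell)\le2^{1-a}q_\ell$ for $a\ge1$. So term $a$ of $\Delta X\Delta$ has nuclear norm at most $(a+1)^22^{1-a}\|\Delta h\|_2\|\Delta q\|_2$. With $\theta_d=\sum_{a\ge d}(a+1)^22^{1-a}$, inequality (5) yields
$$\|M''\|_*\le\eta_d\tau+8\theta_d(\eta_0\tau+\|M\|_F).$$
Both $\eta_d$ and $\theta_d$ tend to 0. Fix an absolute constant $d$ for which this bound is at most $\tau/9+\|M\|_F$.

Let $P$ be the orthogonal projection onto the range of $M'$. Since $(I-P)M'=0$,
$$\tfrac49\tau\le\operatorname{tr}(PM)+\operatorname{tr}((I-P)M'')\le\sqrt{3kd}\,\|M\|_F+\tfrac19\tau+\|M\|_F.$$
Hence $\tau\le3(\sqrt{3kd}+1)\|M\|_F$. □

## 7. Hiding Behind a k-MNL

We now let the imitated model be a mixture, and we again observe all slates. Let $g(\mathcal A)$ be the largest size of a set of items on which four distinct types of $\mathcal A$ are all proportional. If $\mathcal A$ has at most three types, let $g(\mathcal A)=0$.

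**Theorem 12.** *Every $k$-MNL $\mathcal A$ is imitated by an $(n+k-1)$-MNL. If a $K$-MNL imitates $\mathcal A$, then*
$$k+K\ge\frac{n-g(\mathcal A)}{21k^4}.$$

The first assertion follows by applying Observation 1 to one type of $\mathcal A$.

The term $g(\mathcal A)$ cannot be dropped, as a switching configuration of the kind used in discrete tomography shows. Let $(a,b)$ denote the weights $(1+a,1+b,1,\dots,1)$, and mix each of the following lists uniformly:
$$(1,1),(1,1),(2,2),(2,2),(3,0),(0,3)\qquad\text{and}\qquad(2,0),(0,2),(3,1),(1,3),(2,1),(1,2).$$
The two lists give the same laws for $a$, for $b$ and for $a+b$, and the same value of $\mathbb E[a\mid a+b]$. These data determine every $D_S$. Here $k=4$, $K=6$ and $g(\mathcal A)=n-2$.

For the lower bound, let the $K$-MNL $\mathcal B$ imitate $\mathcal A$. The signed measure $\mathcal B-\mathcal A$ puts nonzero masses $\nu_1,\dots,\nu_m$ on distinct types $w^1,\dots,w^m$, with $2\le m\le k+K$ and $\sum_r\nu_r=0$. Call $r$ *negative* if $\nu_r<0$. Negative types belong to $\mathcal A$, so there are at most $k$ of them. Let $v_i=(w^r_i)_{r\in[m]}$ and $v_S=\sum_{i\in S}v_i$. Imitation says that
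$$\sum_r\nu_r\frac{w_i^r}{w^r(S)}=0\qquad\text{for all }i\in S\subseteq[n].\tag{6}$$

In Section 7.1 we find slates for which (6) splits into separate equations, one for each value of the normalized denominator. In Section 7.2 we show that three negative masses cannot satisfy such equations. Section 7.3 combines the two.

### 7.1. Splitting the Equations

Fix a non-empty set $F$ of items, and let $L\subseteq\mathbb C^m$ be the span of $\{v_i:i\in F\}$. Let $Z\subseteq L$ be the common zero set of the polynomials $\sum_r\nu_ru_r\prod_{r'\ne r}x_{r'}$ for $u\in L$. A point $x\in L$ with nonzero coordinates lies in $Z$ iff
$$\sum_r\nu_ru_r/x_r=0\qquad\text{for all }u\in L.\tag{7}$$
For a set $Q$ of items whose vectors lie in $L$, let
$$Z_Q=\{x:x+v_T\in Z\text{ for all }T\subseteq Q\}.$$
Call an irreducible component *positive* if it contains a point whose coordinates are positive reals.

We use two standard facts (Heintz, 1983), where the degree of an affine variety is the sum of the degrees of its components. First, $\deg(Y\cap Y')\le\deg Y\deg Y'$. Second, taking the closure of a linear image does not increase the degree.

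**Lemma 13.** *$Z_Q$ has at most $4^{km}$ positive components, each of dimension at most $k$.*

*Proof.* At a point with positive coordinates, the Jacobian of (7) is the real bilinear form $-\sum_r\nu_ru_ru'_r/x_r^2$ on $L$. This form is definite on the real vectors that vanish at all negative $r$, so its kernel has dimension at most $k$. Hence the union $Y$ of the positive components of $Z$ has dimension at most $k$.

The components of $Y$ are closures of projections of distinct components of
$$\Big\{(x,y)\in L\times\mathbb C^m:\ x_ry_r=1\text{ for all }r,\ \ \sum_r\nu_ru_ry_r=0\text{ for all }u\in L\Big\}.$$
This set is a linear space cut by $m$ quadrics, so $\deg Y\le2^m$.

Every positive component of $Z_Q$ is a component of $Y\cap Z_Q$, and $Z_Q$ is defined in $L$ by polynomials of degree less than $m$. We count as in Heintz & Schnorr (1980). Starting from the components of $Y$, cut each piece not contained in $Z_Q$ by a defining polynomial that does not vanish on it. A cut lowers the dimension and multiplies the degree by at most $m$. Thus $Y\cap Z_Q$ has at most $2^mm^k\le4^{km}$ components. □

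The next lemma intersects a variety with its translates, a device also used in Littlewood–Offord theory (Fox et al., 2023).

**Lemma 14.** *Let $F,J,Q$ be disjoint sets of items with $|J|=8k^3m$ and $v_i\in L$ for all $i\in J\cup Q$. There are $j\in J$ and $T\subseteq J\setminus\{j\}$ with the following property. Scale the types so that $w^r_j=1$ for all $r$. Then for every $T'\subseteq Q$, every $i\in F$ and every real $y$, the slate $S=F\cup T\cup T'$ satisfies*
$$\sum_{r:\,w^r(S)=y}\nu_r=0,\qquad\sum_{r:\,w^r(S)=y}\nu_rw^r_i=0.\tag{8}$$

*Proof.* We first find a variety with few translates. Choose disjoint blocks $J_0,\dots,J_k\subseteq J$ of size $b=4k^2m$. For $0\le t\le k+1$, let $Q_t=Q\cup J_t\cup\dots\cup J_k$. By (6), all the points $v_{F\cup U}$ with $U\subseteq J_0\cup\dots\cup J_{t-1}$ lie in $Z_{Q_t}$. Let $W_t$ have maximum dimension among the components of $Z_{Q_t}$ that contain such a point.

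For $U\subseteq J_t$, the translate $W_t+v_U$ lies in $Z_{Q_{t+1}}$ and contains one of the points considered at step $t+1$. With Lemma 13, this gives
$$0\le\dim W_0\le\dots\le\dim W_{k+1}\le k.$$
Fix $t$ with $\dim W_t=\dim W_{t+1}$. By maximality, each such translate is a positive component of $Z_{Q_{t+1}}$. So there are at most $4^{km}$ distinct translates.

Next we find an arithmetic progression among them. Write $J_t=\{j_1,\dots,j_b\}$, and let
$$\mathcal W_a=\{W_t+v_U:U\subseteq\{j_1,\dots,j_a\}\}.$$
Since $(1+\frac1{2k})^b>4^{km}$, some $a$ has $|\mathcal W_a|<(1+\frac1{2k})|\mathcal W_{a-1}|$. Put $j=j_a$ and $\mathcal W=\mathcal W_{a-1}$. Translation by $v_j$ is injective and moves fewer than $|\mathcal W|/(2k)$ members out of $\mathcal W$. So some member stays in $\mathcal W$ for $2k-1$ consecutive steps.

That member contains a point $v_{F\cup T}$ with $T\subseteq J\setminus\{j\}$, and all members of $\mathcal W$ lie in $Z_Q$. Therefore, for every $S=F\cup T\cup T'$ with $T'\subseteq Q$,
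$$v_S+\lambda v_j\in Z\qquad\text{for }\lambda=0,\dots,2k-1.$$

Finally, scale the types so that $w^r_j=1$, and put $y_r=w^r(S)$. Equation (7) with $u=v_j$ gives $\sum_r\nu_r/(y_r+\lambda)=0$ for these $2k$ values of $\lambda$. Also $\sum_r\nu_r=0$. By partial fractions,
$$\sum_r\frac{\nu_r\,f(y_r)}{\prod_\lambda(y_r+\lambda)}=0\qquad\text{for every polynomial $f$ of degree at most }2k.$$
Let $c_y=\sum_{r:\,y_r=y}\nu_r$. As in the classical moment argument (Lindsay, 1989), take $f(x)=\prod_{y:\,c_y<0}(x-y)^2$. This shows that no $c_y$ is positive. The $c_y$ sum to zero, so they all vanish, which is the first equation of (8).

In particular, every non-empty level set of $y_r$ contains a negative type, so the $y_r$ take at most $k$ values. Hence the rational function $\sum_r\nu_rw^r_i/(y_r+\lambda)$ of $\lambda$ has a numerator of degree less than $k$. By (7) with $u=v_i$ it has $2k$ zeros, so its residues vanish. This is the second equation. □

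### 7.2. Three Negative Masses

The following is a variant of Rényi's (1952) argument on projections of finite point sets.

**Lemma 15.** *Let $\nu$ be a finitely supported signed measure on $\mathbb R^E$ with at most three negative atoms. Suppose that for each $I\subseteq E$ with $|I|\le2$, on each level set of $\sum_{i\in I}x_i$, the total mass and the first moments of the $x_i$ with $i\in I$ vanish. Then $\nu=0$.*

*Proof.* Suppose the projection of $\nu$ to two coordinates is nonzero. It has at most three negative atoms. Each positive atom has one negative atom on its horizontal line and another on its vertical line. So it has exactly one on its diagonal $x_1+x_2=\text{const}$.

Take a rightmost negative atom. Its diagonal contains a positive atom, and hence no other negative atom. By the moment condition it is a weighted mean of the positive atoms on that diagonal, so one of these lies strictly to its right. The vertical line through that atom has positive mass, a contradiction.

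Thus all projections to at most two coordinates vanish. Suppose $\nu\ne0$, and let $x$ be a positive atom. On any set of at most two coordinates, $x$ agrees with some negative atom, yet it differs from each negative atom somewhere. So there are three negative atoms, and no coordinate separates $x$ from two of them. Therefore $x$ is their coordinatewise majority, and it is the only positive atom. A coordinate in which a negative atom differs from $x$ now has a nonzero projection, a contradiction. □

### 7.3. Proof of Theorem 12

Suppose for contradiction that $n-g(\mathcal A)>21k^4m$.

*Grouping the types.* Apply Lemma 14 with $F$ indexing a basis of the span of all the $v_i$, with any admissible $J$, and with $Q$ the remaining items. By (8), for every $r$ and every $T'\subseteq Q$, some negative $r'$ has $w^r(S)=w^{r'}(S)$. So for each $r$, one negative $r'$ does this for at least a $1/k$ fraction of the sets $T'$.

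A linear equation with $s\ge1$ nonzero coefficients holds on at most a $\binom s{\lfloor s/2\rfloor}2^{-s}\le1/\sqrt s$ fraction of the Boolean cube (Erdős, 1945). Hence $w^r$ and $w^{r'}$ differ on at most $k^2$ items of $Q$. Delete these items from $Q$ for every $r$. This leaves a set $U$ with $|U|\ge n-10k^3m$ on which the types fall into at most $k$ *classes* of proportional types.

Let $\Lambda=11k^3m$. While two classes can be merged by deleting at most $\Lambda$ items of $U$, delete those items. This happens at most $k-1$ times, so throughout we have $|U|>g(\mathcal A)+\Lambda$. In particular, each final class has at most three negative types.

*Isolating a class.* Fix a class $\mathcal C$ and a set $I\subseteq[n]\setminus U$ with $|I|\le2$. The vectors $v_i$ with $i\in U$ are spanned by those of a set $U_0\subseteq U$ of at most $k$ items. Apply Lemma 14 with $F=I\cup U_0$, with $J\subseteq U\setminus U_0$, and with $Q$ the rest of $U$. After its scaling, types in the same class coincide on $U$.

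Every other class $\mathcal C'$ differs from $\mathcal C$ on more than $\Lambda$ items of $U$, and so on at least $2k^2m$ items of $Q$. We can thus choose greedily, for each $\mathcal C'$, a list of $km$ items of $Q$ on which the difference has one strict sign, with all the lists disjoint.

Let $T'$ be the union of independent, uniformly random prefixes of these lists. For $r\in\mathcal C$ and $r'\in\mathcal C'$, the difference $w^r(S)-w^{r'}(S)$ is strictly monotone in the length of the prefix for $\mathcal C'$. So it vanishes with probability at most $1/(km+1)$. At most $km$ pairs with $r\in\mathcal C$ and $r'\notin\mathcal C$ involve a negative type. Fix a $T'$ for which none of these pairs is tied.

By (8), every non-empty level set of $w^r(S)$ contains a negative type. Hence no level set meets both $\mathcal C$ and its complement. On $\mathcal C$, the value $w^r(S)$ is $w^r(I)$ plus a constant. So (8) holds for the types of $\mathcal C$ alone, with $w^r(I)$ in place of $w^r(S)$.

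*The contradiction.* Scale the types of $\mathcal C$ to coincide on $U$. The scalings used above for different $I$ differ from this one only by a common factor. The restrictions of these types to $E=[n]\setminus U$ are distinct, and with the masses $\nu_r$ they satisfy the hypothesis of Lemma 15. Thus $\nu_r=0$ for all $r\in\mathcal C$, which is false. □

## 8. Conclusions

Heterogeneity can hide behind an MNL exactly when there are at least as many types as items. With far fewer types it must violate IIA on triples, and the number of samples needed to see this does not depend on the size of the universe. Mixtures of two or three MNLs are likewise unique among all mixtures with fewer than a constant times $n$ types.

We have determined the thresholds of Theorems 6 and 12 only up to constant factors. We do not know whether triples force exactly $n$ types, or whether imitating a 2-MNL requires $n-O(1)$ types. It is also open whether Theorem 12 holds for slates whose size depends only on $k$.
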